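# Task Complexity of Representation Transfer with Nonlinear Heads: Diversity Thresholds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for transferring a learned representation usually assume that the source tasks are diverse. For a $k$-dimensional representation and linear heads, $k$ tasks suffice. For nonlinear heads, exponentially many can be necessary, and known upper bounds grow with the linear dimension of the head class. We determine the required number for arbitrary classes of smooth heads drawn from a nondegenerate task distribution. The bias in the diversity inequality can be made arbitrarily small with $k+1$ tasks, and zero with $2k+1$ tasks. Both thresholds, and the trade-off between them, are sharp. We then show that optimal learning does not require exact diversity. With $k+5$ tasks, the representation contributes only its metric entropy divided by the source sample size to the target risk, which is minimax optimal. The same holds up to logarithms for Lipschitz heads, including ReLU networks. Freezing a least-squares representation can be polynomially slower whenever the number of tasks lies between $k+5$ and $2k$.

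## 1 Introduction

Representation transfer uses data from several source tasks to reduce the cost of learning a new one (Baxter, 2000; Maurer et al., 2016). In the standard model, task $j$ has regression function $f_j\circ h^*$. The encoder $h^*$ is shared, complex, and has $k$ outputs. The heads $f_j$ are task-specific and comparatively simple. The aim is to pay for the encoder with source observations alone.

An encoder can fit the source tasks and still discard information needed by the target. *Task diversity* excludes this by bounding the target error of every encoder in terms of its source error (Tripuraneni et al., 2020; Du et al., 2021). For linear heads it is a rank condition, met by $k$ generic tasks. Xu and Tewari (2021) asked how many tasks are needed when the heads are nonlinear. They proved an exponential lower bound for ReLU heads that vanish outside small spherical caps. Their upper bound is an approximate linear dimension of the head class, which diverges for nonparametric classes as the permitted bias decreases. This leaves open whether a fixed number of typical nonlinear tasks supports transfer, and at what rate.

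We study this question for random source heads. Our condition on their distribution is that two given latent points rarely receive nearly equal values. Any collection of heads satisfies it after a small random linear perturbation.

The obstruction is geometric. The $T$ source heads map the latent space to a surface in $\mathbb R^T$. When $T\le2k$, this surface can cross itself, and near a crossing the source tasks barely distinguish distant latent points. Diversity must allow an encoder to concentrate all its error there. The true encoder, however, is fixed before the tasks are drawn. A suitable learner can use this fact to keep its error away from the crossings.

### 1.1 Main contributions

1. **Sharp diversity thresholds.** With $T=k+m$ tasks and diversity multiplier $\nu$, the worst-case bias has order $\nu^{-m/2}$ for $0\le m\le k$. With $2k+1$ tasks it is almost surely zero for some finite $\nu$ (Theorem 1). Neither threshold depends on the size of the head class.

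2. **The optimal rate with $k+5$ tasks.** For a finite encoder class $\mathcal H$ and $n_s$ observations per source task, the encoder contributes $O(\log|\mathcal H|/n_s)$ to the target risk (Theorem 2). The input and task distributions are unknown. Infinite classes are covered through their entropy.

3. **Limits for all learners.** This rate is optimal. With $k$ tasks the risk can remain constant, and with $k+1$ tasks the optimal rate is unattainable (Theorem 3).

4. **A separation from frozen least squares.** For $k<T\le2k$, every predictor built on the least-squares encoder can have risk of order at least $(\log|\mathcal H|/n_s)^{m/(m+2)}$ (Theorem 4).

The diversity thresholds are exact. The number of tasks needed for the optimal rate is determined only up to an additive constant: it lies between $k+2$ and $k+5$. Our results concern sample complexity for fixed $k$, and we claim no computational efficiency.

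### 1.2 Related literature

**Learning to learn and task diversity.** The bounds of Baxter (2000) and Maurer et al. (2016) allow random tasks, but contain a term that does not vanish for fixed $T$. Du et al. (2021) and Tripuraneni et al. (2020) remove it under diversity. Xu and Tewari (2021), the closest work to ours, and Shimizu (2026) allow nonlinear target heads when the source heads are linear. The positive results that we know for nonlinear source heads approximate the target head by linear combinations of them. We instead invert the source map.

**Generic embeddings.** The dimension $2k+1$ is familiar from Whitney (1936) and Sauer et al. (1991). Recovery of almost every point from $k+1$ measurements is studied by Schroer et al. (1998), Wu and Verdú (2010), and Barański et al. (2020). Lemma A.1 uses the covering argument of this literature. A pointwise inverse bound alone gives only the slower rate in contribution 4.

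**Information bounds and frozen encoders.** Bounding prediction error by the information chain rule is classical (Yang and Barron, 1999). Auxiliary observations are used in a related way in the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). Our main new tool, Lemma B.1, uses these devices to bound the Bayes error on a small random set. Two elementary steps appear in Huang and Huang (2026): counting only target-fitted components after conditioning on the source sample, and bounding all predictors on a frozen encoder through the information it loses.

Section 2 describes the model and procedures, and Section 3 states the guarantees. Proofs are in the appendices.

## 2 Model, task diversity, and learning procedures

### 2.1 Sampling experiment

Let $K=[-1,1]^k$, and let $|\cdot|$ be the Euclidean norm. Fix a class $\mathcal H$ of measurable encoders $\mathcal X\to K$, and classes $\mathcal F,\mathcal G$ of source and target heads $K\to[-1,1]$.

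An *instance* $\iota=(P,h^*,\Pi)$ consists of an input law $P$, an encoder $h^*\in\mathcal H$, and a task distribution $\Pi$ on $\mathcal F^T$. After the instance is fixed, draw
$$F=(f_1,\dots,f_T)\sim\Pi .$$
The target head $f_0\in\mathcal G$ is arbitrary and may depend on $F$. Given the heads, we observe $n_s$ pairs from each source task and $n_t$ pairs from the target task, all independent, with
$$X\sim P,\qquad Y\in[-1,1],\qquad \mathbb E(Y\mid X)=f_j(h^*(X)).$$
Replacing $Y$ by a random sign with mean $Y$, we assume $Y\in\{-1,1\}$. The risk of a predictor $\widehat g$ is
$$\mathcal R(\widehat g)=\mathbb E\|\widehat g-f_0\circ h^*\|_P^2 ,$$
where $\|\cdot\|_P$ is the $L_2(P)$ norm and the expectation includes $F$.

For a function class $\mathcal A$, let $\mathcal A_\eta\subset\mathcal A$ be a smallest supremum-norm $\eta$-cover, assumed finite. Put $H_{\mathcal A}(\eta)=1+\log|\mathcal A_\eta|$.

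### 2.2 Diversity and its bias

For a measurable $h:\mathcal X\to K$, define
$$\mathcal E_s(h)=\inf_{F'\in\mathcal F^T}\|F'\circ h-F\circ h^*\|_P^2,\qquad
\mathcal E_t(h)=\sup_{\operatorname{Lip}(f_0)\le1}\ \inf_{\operatorname{Lip}(f)<\infty}\|f\circ h-f_0\circ h^*\|_P^2 .$$
The source tasks are *$(\nu,\mu)$-diverse* if
$$\mathcal E_t(h)\le\nu\,\mathcal E_s(h)+\mu\qquad\text{for every }h. \tag{2.1}$$
This is the inequality of Xu and Tewari (2021) for Lipschitz target heads, with source errors summed over tasks. The fitted head may have a larger Lipschitz constant than the true head, just as a fitted linear head may need a larger norm. Let $\mu_F(\nu)$ be the smallest admissible $\mu\ge0$. Diversity is *exact* if $\mu_F(\nu)=0$ for some finite $\nu$.

### 2.3 The two learning procedures

The first procedure is the usual one.

> **Algorithm 1 (Frozen least squares).**
> 1. Minimize the total source squared error over $\mathcal F^T\times\mathcal H$, obtaining an encoder $\widehat h$.
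> 2. Fit a head $\widehat f$ by any method, and return $\widehat f\circ\widehat h$.

The second uses a finite version of the source problem. Fix $\eta\in(0,1]$. Round the outputs of the encoders in $\mathcal H_\eta$ to a finite $\eta$-net of $K$, and call the resulting class $\bar{\mathcal H}$. The reduced input $\bar x=(h(x))_{h\in\bar{\mathcal H}}$ takes finitely many values, and each $h\in\bar{\mathcal H}$ is a function of it.

Let $\bar h\in\bar{\mathcal H}$ be nearest to $h^*$, and let $\bar F\in\mathcal F_\eta^T$ be coordinatewise nearest to $F$, with fixed tie rules. Then
$$\|\bar h-h^*\|_\infty\le2\eta,\qquad\|\bar F-F\|_\infty\le\sqrt T\eta. \tag{2.2}$$

Write $S$ for the source sample with reduced inputs. A *rule* $\phi$ assigns a point of $K$ to each triple $(F',S,\bar x)$ with $F'\in\mathcal F_\eta^T$. The rules form a finite-dimensional compact convex set. For a fresh input $X$, put
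$$r(\phi,\iota)=\mathbb E\,|\phi(\bar F,S,\bar X)-\bar h(\bar X)|^2 .$$
This is continuous and convex in $\phi$. Hence some rule $\phi^*$ minimizes $\sup_\iota r(\phi,\iota)$, where the supremum is over all instances satisfying Assumption 2 below with a given $\kappa$.

> **Algorithm 2 (Minimax encoders with target selection).**
> 1. For each $F'\in\mathcal F_\eta^T$, form the encoder $\widehat h_{F'}(x)=\phi^*(F',S,\bar x)$.
> 2. Return the target least-squares predictor among $\{f\circ\widehat h_{F'}:f\in\mathcal G_\eta,\ F'\in\mathcal F_\eta^T\}$.

Algorithm 2 uses the function classes and $\kappa$. It does not know $P$, $\Pi$, $h^*$, or any of the heads.

## 3 Theoretical guarantees

### 3.1 Assumptions and explicit rates

**Assumption 1 (Lipschitz heads).** Every function in $\mathcal F\cup\mathcal G$ is $L$-Lipschitz.

**Assumption 2 (Nondegenerate tasks).** For all distinct $u,v\in K$ and all $\tau>0$,
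$$\Pi\{|F(u)-F(v)|\le\tau|u-v|\}\le(\kappa\tau)^T .$$

**Assumption 3 (Smooth source heads).** Every $f\in\mathcal F$ has an $L$-Lipschitz gradient.

For independent heads, Assumption 2 follows from the bound $\kappa\tau$ for each head separately. For example, take $f_j(u)=f_j^0(u)+\langle a_j,u\rangle$, where the $f_j^0$ are arbitrary and the $a_j$ are independent and uniform on $[-b,b]^k$. Every unit vector has a coordinate of size at least $k^{-1/2}$, so $\kappa=\sqrt k/b$ is valid. Nothing is assumed about the law of $h^*(X)$.

Throughout, $m=(T-k)_+$. Positive constants $c,C$ depend only on $k,T,L,\kappa$, and may be exponential in $k$. For $0<\varepsilon\le1$, define
$$\psi_m(\varepsilon)=\begin{cases}\varepsilon^{1/3},&m=1,\\ \varepsilon^{m/4},&m=2,3,\\ \varepsilon\log^2(e/\varepsilon),&m=4,\\ \varepsilon,&m\ge5.\end{cases}$$

### 3.2 Diversity thresholds

**Theorem 1 (Sharp diversity bounds).** *Let $\nu\ge1$. Under Assumptions 1–3, parts (a) and (b) hold.*

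*(a) If $T\ge k+1$, then $\mathbb E\,\mu_F(\nu)\le C\nu^{-m/2}$.*

*(b) If $T\ge2k+1$, then with probability at least $1-C\nu^{-(T-2k)/2}$, we have $\mu_F(\nu)=0$ simultaneously for all $P$ and $h^*$.*

*(c) For each $T\le2k$, there are a head class $\mathcal F^\circ$ and a task distribution $\Pi^\circ$ satisfying Assumptions 1–3, with $L=1$ and $\kappa=\kappa(k,T)$, with the following property. If $P$ is uniform on $K$ and $h^*$ is the identity, then almost surely*
$$\mu_F(\nu)\ge c\nu^{-m/2}\qquad\text{for all }\nu\ge1 .$$

*Proof.* Appendices A.2 and C.1.

Thus $k+1$ is the least number of tasks that guarantees vanishing bias, and $2k+1$ is the least that guarantees exact diversity. Optimizing $\nu$ in part (a) gives, for any fitted encoder,
$$\mathbb E\,\mathcal E_t(\widehat h)\le C\{\mathbb E\,\mathcal E_s(\widehat h)\}^{m/(m+2)}. \tag{3.1}$$

The heads under $\Pi^\circ$ are independent but not identically distributed. Drawing each head independently from the uniform mixture of their laws preserves the assumptions and gives a measure that dominates $T^{-T}\Pi^\circ$. Part (c) then holds with probability at least $T^{-T}$. The risk lower bounds below likewise hold for i.i.d. tasks, with smaller constants.

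### 3.3 Optimal transfer without exact diversity

**Theorem 2 (End-to-end transfer bound).** *Suppose Assumptions 1–3 hold and $T\ge k+1$. Put*
$$\varepsilon=\min\{1,\ \eta^2+H_{\mathcal H}(\eta)/n_s\}.$$
*The output of Algorithm 2 satisfies*
$$\mathcal R(\widehat g)\le C\left\{\psi_m(\varepsilon)+\frac{H_{\mathcal F}(\eta)+H_{\mathcal G}(\eta)}{n_t}\right\}. \tag{3.2}$$
*Without Assumption 3, the same bound holds with $\psi_m(\varepsilon)$ multiplied by $\log^2(e/\varepsilon)$.*

*Proof.* Appendix B.

The target sample pays only for heads. For example, let $\mathcal H$ be finite and let both head classes be bounded in a Hölder norm of order $\beta\ge2$. Their entropy is $O(\eta^{-k/\beta})$. For $T\ge k+5$, taking $\eta=n_t^{-\beta/(2\beta+k)}$ gives
$$\mathcal R(\widehat g)=O\left(\frac{1+\log|\mathcal H|}{n_s}+n_t^{-2\beta/(2\beta+k)}\right).$$
The second term is the minimax rate when $h^*$ is known (Stone, 1982). The next theorem shows that the first is also necessary.

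### 3.4 Limits for all learners

**Theorem 3 (Minimax lower bounds).** *Let $M$ be an integer with $\max(2,n_t)\le M\le n_s$, and let $f_0(u)=u_1$. In each case below there are a finite class $\mathcal H$ and a law $P$ such that the stated bound holds for every learner, even one that knows all the heads.*

*(a) For any $T$ and any task distribution on $L$-Lipschitz heads bounded by $1/2$,*
$$\log|\mathcal H|=M\log2,\qquad \max_{h^*\in\mathcal H}\mathcal R(\widehat g)\ge cM/n_s .$$

*(b) For $T\le k+1$ and the task distribution $\Pi^\circ$,*
$$\log|\mathcal H|\le CM\log(en_s/M),\qquad\max_{h^*\in\mathcal H}\mathcal R(\widehat g)\ge c(M/n_s)^{m/2}.$$

*Proof.* Appendix C.2.

For $T\le k$, the risk in part (b) stays constant even when $\log|\mathcal H|/n_s\to0$. For $T=k+1$, it is at least the square root of this ratio, up to a logarithm.

### 3.5 Separation from frozen least squares

**Theorem 4 (Lower bound for Algorithm 1).** *Let $k<T\le2k$, and use $\mathcal F^\circ$, $\Pi^\circ$ and $f_0(u)=u_1$. There is $M_0=M_0(k,T)$ such that, for every integer $M$ with $\max(M_0,\log n_s)\le M\le n_s$, there are $P$, a class with $\log|\mathcal H|\le CM$, and $h^*\in\mathcal H$ for which Algorithm 1 satisfies*
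$$\mathcal R(\widehat f\circ\widehat h)\ge c(M/n_s)^{m/(m+2)}.$$
*This holds for every $n_t$ and every choice of measurable fitted head.*

*Proof.* Appendix C.3.

Here $H_{\mathcal F^\circ}(\eta)\le C\log(e/\eta)$. If $k+5\le T\le2k$ and $\mathcal G=\mathcal F^\circ\cup\{f_0\}$, Algorithm 2 with $\eta=n_t^{-1/2}$ has risk at most $C\{M/n_s+\log(en_t)/n_t\}$ on the same problem. Least squares can therefore suffer the exponent in (3.1) when another learner avoids it.

The table summarizes the encoder's contribution, with $\varepsilon=\log|\mathcal H|/n_s$.

| Number of tasks | Upper bound | Lower bound for all learners |
|---|---|---|
| $T\le k$ | $1$ | $1$ |
| $k+1$ | $\varepsilon^{1/3}$ | $\{\varepsilon/\log(e/\varepsilon)\}^{1/2}$ |
| $k+2$, $k+3$ | $\varepsilon^{1/2}$, $\varepsilon^{3/4}$ | $\varepsilon$ |
| $k+4$ | $\varepsilon\log^2(e/\varepsilon)$ | $\varepsilon$ |
| $T\ge k+5$ | $\varepsilon$ | $\varepsilon$ |

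We have not determined the minimax exponents for $m=1,2,3$.

## Appendix A. Secant geometry and least squares

### A.1 Small secants

Define the local conditioning of the source map by
$$\sigma_F(u)=\inf_{v\in K\setminus\{u\}}\frac{|F(v)-F(u)|}{|v-u|}.$$
Probabilities and expectations involving uncountable suprema may be read as outer ones.

**Lemma A.1 (Probability of poor conditioning).** *Suppose Assumptions 1–2 hold and $m\ge1$. For $u\in K$ and $r,\tau\in(0,1]$,*
$$\Pi\{\exists u',v\in K:\ |u'-u|\le r\tau,\ |v-u'|\ge r,\ |F(v)-F(u')|\le r\tau\}\le C\tau^m. \tag{A.1}$$
*If Assumption 3 also holds, then*
$$\Pi\{\exists u'\in K:\ |u'-u|\le\tau,\ \sigma_F(u')\le\tau\}\le C\tau^m, \tag{A.2}$$
$$\Pi\{\exists u'\in K:\ \sigma_F(u')\le\tau\}\le C\tau^{T-2k}. \tag{A.3}$$

*Proof.* **Step 1: Lipschitz heads.** We may assume $\tau\le1/2$. On the event in (A.1), we have $|v-u|\ge r/2$ and $|F(v)-F(u)|\le Cr\tau$.

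For $R=2^ir/2$ with $i\ge0$, cover the shell $\{v\in K:R\le|v-u|<2R\}$ at radius $r\tau$ by at most $C(R/r\tau)^k$ of its own points. On the event, a net point $v'$ in some shell satisfies $|F(v')-F(u)|\le Cr\tau$. For each net point this has probability at most $C(r\tau/R)^T$. A union bound gives $C\sum_R(r\tau/R)^m\le C\tau^m$.

**Step 2: Smooth heads.** Consider triples $(u',w,r)$ with $|w|=1$, $r>0$, and $u',u'+rw\in K$. By convexity of $K$,
$$Q(u',w,r):=\frac{F(u'+rw)-F(u')}{r}=\int_0^1DF(u'+yrw)\,w\,dy .$$
Assumptions 1 and 3 make $Q$ a $C$-Lipschitz function of the triple.

The triples with $|u'-u|\le\tau$ have a $\tau$-net consisting of at most $C\tau^{-k}$ such triples. On the event in (A.2), one of these triples has $|Q|\le2\tau$, so some net triple has $|Q|\le C\tau$. For each net triple this has probability at most $C\tau^T$, which proves (A.2). Without the restriction on $u'$, the net has at most $C\tau^{-2k}$ elements, which proves (A.3). ∎

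### A.2 Proof of Theorem 1(a) and (b)

Put $\tau=\nu^{-1/2}$ and $K_\tau=\{u:\sigma_F(u)>\tau\}$. The restriction of $F$ to $K_\tau$ has a $\sqrt\nu$-Lipschitz inverse. Kirszbraun's theorem extends a Lipschitz map between Euclidean spaces with the same constant. Extending this inverse and projecting onto $K$ gives a $\sqrt\nu$-Lipschitz map $J:\mathbb R^T\to K$ with $J(F(u))=u$ on $K_\tau$. If $K_\tau$ is empty, take $J$ constant.

Given $h$, $F'\in\mathcal F^T$, and a $1$-Lipschitz $f_0$, use the Lipschitz head $f=f_0\circ J\circ F'$. If $h^*(x)\in K_\tau$, then
$$|f(h(x))-f_0(h^*(x))|^2\le\nu\,|F'(h(x))-F(h^*(x))|^2 .$$
Otherwise the left side is at most $4k$. Therefore
$$\mu_F(\nu)\le4k\,P\{x:\sigma_F(h^*(x))\le\tau\}.$$
Part (a) follows from Fubini's theorem and (A.2). Part (b) follows from (A.3). ∎

### A.3 A finite-class regression bound

We record a standard inequality.

**Lemma A.2 (Least squares).** *Let $(X_i,Y_i)_{i\le n}$ be i.i.d. with $Y=g(X)+\xi$, where $\mathbb E(e^{\langle z,\xi\rangle}\mid X)\le e^{v|z|^2/2}$ for all $z$. Let $\mathcal A$ be a finite class with $|a-g|\le b$ for all $a\in\mathcal A$. A least-squares estimator over $\mathcal A$ satisfies*
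$$\mathbb E\|\widehat a-g\|_P^2\le4\min_{a\in\mathcal A}\|a-g\|_P^2+\frac{4(4v+b^2)\log|\mathcal A|}{n}.$$

*Proof.* Put $\lambda=1/(4v+b^2)$ and $W_a=|Y-a(X)|^2-|Y-g(X)|^2$. Conditioning on $X$, and using $e^{-x}\le1-x/2$ on $[0,1]$, gives
$$\mathbb Ee^{-\lambda W_a}\le\mathbb Ee^{-\lambda|a(X)-g(X)|^2/2}\le e^{-\lambda\|a-g\|_P^2/4}.$$
Let $\overline W_a$ be the sample average. Summing over $a$ yields
$$\mathbb E\exp\{\lambda n(\|\widehat a-g\|_P^2/4-\overline W_{\widehat a})\}\le|\mathcal A| .$$
Apply Jensen's inequality and $\mathbb E\overline W_{\widehat a}\le\min_a\|a-g\|_P^2$. ∎

For labels in $\{-1,1\}$, Hoeffding's lemma permits $v=1$.

## Appendix B. Proof of the transfer bound

### B.1 The Bayesian experiment

Fix a finitely supported prior on instances satisfying Assumption 2. Draw $\iota$ from it, draw $F$ from its task distribution, and put $\Theta=(\iota,F)$. Arrange the source data in blocks $O_1,O_2,\dots$, each containing one reduced observation from every task. Given $\Theta$, the blocks are i.i.d.

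Let $\mathcal D_n=\sigma(\bar F,O_1,\dots,O_n)$. For a fresh input $X$, define
$$U=\bar h(\bar X),\qquad G=\mathbb E\{F(h^*(X))\mid\bar X,\Theta\},\qquad G_n=\mathbb E(G\mid\mathcal D_n,\bar X).$$
By (2.2),
$$|G-\bar F(U)|\le C\eta. \tag{B.1}$$
Put $N=H_{\mathcal H}(\eta)$, $\varepsilon_n=\eta^2+N/n$, and
$$e_n=\mathbb E\,|U-\mathbb E(U\mid\mathcal D_n,\bar X)|^2 .$$
The sequence $e_n$ is nonincreasing and bounded by $4k$. Its value $e_{n_s}$ is the smallest prior average of $r(\phi,\iota)$ over all rules.

### B.2 Bayes error on a small random set

For $B\subset K$ and $w>0$, write $B^w=\{u\in K:|u-u'|\le w\text{ for some }u'\in B\}$.

**Lemma B.1 (Local Bayes risk).** *Let $B\subset K$ be determined by $\bar F$. Suppose $\mathbb P(u\in B^w\mid\iota)\le\rho$ for every $u\in K$ and every $\iota$ in the support of the prior. Then, for all $n\ge1$ and $\gamma\in(0,1]$,*
$$\frac1n\sum_{i=2n}^{3n-1}\mathbb E\big[\min\{|G_i-G|^2,w^2\}\,\mathbf 1\{U\in B\}\big]\le C\Big(\gamma e_n+\frac{\rho\,\varepsilon_n}{\gamma}\Big). \tag{B.2}$$

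*Proof.* We introduce an auxiliary estimator whose error is independent of $B$, and show that revealing it barely changes the Bayes predictor.

**Step 1: Construct the auxiliary estimator.** Let $\bar X_1',\dots,\bar X_n'$ be the inputs of task 1 in blocks $n+1,\dots,2n$. With independent standard Gaussian vectors $\zeta_l\in\mathbb R^k$, set
$$Z_l=\bar h(\bar X_l')+\gamma^{-1/2}\zeta_l,\qquad Z=(Z_1,\dots,Z_n).$$
These variables are used only in the analysis. Let $\widetilde h$ be the least-squares fit over $\bar{\mathcal H}$ to the pairs $(\bar X_l',Z_l)$, and put $\widetilde U=\widetilde h(\bar X)$. Lemma A.2, applied conditionally on $\iota$, gives
$$\mathbb E|\widetilde U-U|^2\le\frac{CN}{\gamma n}. \tag{B.3}$$
No source label enters this construction. Hence $(U,\widetilde U)$ and $F$ are independent given $\iota$, and
$$\mathbb P(\widetilde U\in B^w\mid\iota,U,\widetilde U)\le\rho,\qquad\mathbb P(U\in B\mid\iota,U,\widetilde U)\le\rho. \tag{B.4}$$

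**Step 2: Bound the information in $Z$.** Given $(\Theta,\mathcal D_{2n})$, the vector $Z$ is Gaussian with covariance $\gamma^{-1}I$. Conditional mutual information is at most the expected Kullback–Leibler divergence from this law to any $\mathcal D_{2n}$-measurable reference law. Choose the Gaussian with the same covariance and means $\mathbb E\{\bar h(\bar X_l')\mid\mathcal D_n,\bar X_l'\}$. Since each $\bar X_l'$ is a fresh input relative to $\mathcal D_n$,
$$I(\Theta;Z\mid\mathcal D_{2n})\le\frac\gamma2\sum_{l=1}^n\mathbb E\big|\bar h(\bar X_l')-\mathbb E\{\bar h(\bar X_l')\mid\mathcal D_n,\bar X_l'\}\big|^2=\frac{\gamma ne_n}2 .$$
Later blocks are independent of $Z$ given $(\Theta,\mathcal D_{2n})$. The chain rule and data processing therefore give
$$\sum_{i=2n}^{3n-1}I(Z;O_{i+1}\mid\mathcal D_i)\le\frac{\gamma ne_n}2. \tag{B.5}$$

**Step 3: Compare the two Bayes predictors.** For $i\ge2n$, put $G_i^Z=\mathbb E(G\mid\mathcal D_i,\bar X,Z)$. Let $(\bar X_j,Y_j)$ be the observation of task $j$ in block $i+1$. Pinsker's inequality for sign variables gives
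$$I(Z;O_{i+1}\mid\mathcal D_i)\ge I(Z;Y_j\mid\mathcal D_i,\bar X_j)\ge\tfrac12\,\mathbb E\big\{\mathbb E(Y_j\mid\mathcal D_i,\bar X_j,Z)-\mathbb E(Y_j\mid\mathcal D_i,\bar X_j)\big\}^2 .$$
Jointly with $(\Theta,\mathcal D_i,Z)$, the input $\bar X_j$ has the same law as $\bar X$. Given all these variables, the mean of $Y_j$ is the $j$th coordinate of $G$ evaluated at that input. The last expectation thus equals $\mathbb E(G_i^Z-G_i)_j^2$. Summing over $j$ and using (B.5),
$$\frac1n\sum_{i=2n}^{3n-1}\mathbb E|G_i^Z-G_i|^2\le T\gamma e_n. \tag{B.6}$$

**Step 4: Localize.** The event $E=\{\widetilde U\in B^w\}$ and the vector $\bar F(\widetilde U)$ are both determined by $(\mathcal D_i,\bar X,Z)$. Conditional means minimize conditional squared error, so (B.1), (B.4) and (B.3) give
$$\mathbb E[|G_i^Z-G|^2\mathbf 1_E]\le\mathbb E[|\bar F(\widetilde U)-G|^2\mathbf 1_E]\le C\,\mathbb E[(|\widetilde U-U|^2+\eta^2)\mathbf 1_E]\le\frac{C\rho\varepsilon_n}\gamma .$$
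On $\{U\in B\}\setminus E$ we have $|\widetilde U-U|>w$. Consequently,
$$\min\{|G_i-G|^2,w^2\}\mathbf 1\{U\in B\}\le2|G_i-G_i^Z|^2+2|G_i^Z-G|^2\mathbf 1_E+|\widetilde U-U|^2\mathbf 1\{U\in B\}.$$
By (B.3) and (B.4), the last term also has expectation at most $C\rho\varepsilon_n/\gamma$. Averaging over $i$ and applying (B.6) proves (B.2). ∎

### B.3 From local prediction error to encoder error

**Lemma B.2 (Bayes encoder risk).** *Under the hypotheses of Theorem 2, $e_{n_s}\le C\psi_m(\varepsilon)$. Without Assumption 3, $e_{n_s}\le C\psi_m(\varepsilon)\log^2(e/\varepsilon)$. The constants do not depend on the prior.*

*Proof.* We may assume $\varepsilon=\varepsilon_{n_s}<1$. Steps 1–4 use Assumption 3, and Step 5 removes it.

**Step 1: Decode the Bayes predictor.** Let $V_i$ minimize $|\bar F(v)-G_i|$ over $v\in K$. It is determined by $(\mathcal D_i,\bar X)$, and (B.1) gives
$$|\bar F(V_i)-\bar F(U)|\le2|G_i-G|+C\eta. \tag{B.7}$$
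Define
$$\bar\sigma(u)=\inf_{v\in K\setminus\{u\}}\frac{|\bar F(v)-\bar F(u)|+2\sqrt T\eta}{|v-u|}.$$
This function depends only on $\bar F$, and $\bar\sigma\ge\sigma_F$ by (2.2). By (B.7),
$$\bar\sigma(U)\,|V_i-U|\le2|G_i-G|+C\eta. \tag{B.8}$$

**Step 2: Split according to conditioning.** Fix a dyadic $\tau_0\le1/2$, and let $\mathcal T=\{1,1/2,\dots,2\tau_0\}$. Put $B_1=K$, and $B_\tau=\{\bar\sigma\le\tau\}$ for $\tau<1$. By (A.2), Lemma B.1 applies to $B_\tau$ with $w=\tau$ and $\rho=C\tau^m$. Also $\mathbb P(U\in B_\tau)\le C\tau^m$, since $U$ and $F$ are independent given $\iota$.

The events $\{U\in B_\tau,\ \bar\sigma(U)>\tau/2\}$, $\tau\in\mathcal T$, cover $\{\bar\sigma(U)>\tau_0\}$. On the event with index $\tau$, (B.8) and $|V_i-U|^2\le4k$ imply
$$|V_i-U|^2\le C\tau^{-2}\big[\min\{|G_i-G|^2,\tau^2\}+\eta^2\big].$$
For any parameters $\gamma_\tau\in(0,1]$, Lemma B.1 therefore gives
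$$e_{3n}\le\frac1n\sum_{i=2n}^{3n-1}\mathbb E|V_i-U|^2\le C\tau_0^m+C\sum_{\tau\in\mathcal T}\tau^{-2}\Big(\gamma_\tau e_n+\frac{\tau^m\varepsilon_n}{\gamma_\tau}\Big). \tag{B.9}$$

**Step 3: Obtain a contraction.** Put $\Sigma=\sum_{\tau\in\mathcal T}\tau^{m/2-2}\ge1$, and choose $\gamma_\tau=c\tau^{m/2}/\Sigma$. For a sufficiently small $c$, (B.9) becomes
$$e_{3n}\le\tfrac16e_n+C(\tau_0^m+\Sigma^2\varepsilon_n).$$
Iterating along powers of three gives
$$e_{3^q}\le4k\,6^{-q}+C\sum_{l<q}6^{-(q-1-l)}\{\tau_0^m+\Sigma^2(\eta^2+N3^{-l})\}\le C(\tau_0^m+\Sigma^2\varepsilon_{3^q}).$$
By monotonicity of $e_n$,
$$e_{n_s}\le C(\tau_0^m+\Sigma^2\varepsilon). \tag{B.10}$$

**Step 4: Choose the cutoff.** For $m\ge2$, take $\tau_0\asymp\varepsilon^{1/4}$. We have $\Sigma\le C$ for $m\ge5$, $\Sigma\le C\log(e/\varepsilon)$ for $m=4$, and $\Sigma^2\le C\tau_0^{m-4}$ for $m=2,3$. In each case (B.10) is the claimed bound.

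For $m=1$, apply Lemma A.2 conditionally on $\Theta$ to each class $\{\bar f_j\circ h:h\in\bar{\mathcal H}\}$. The Bayes predictor does at least as well as these fits, so $\mathbb E|G_{n_s}-G|^2\le C\varepsilon$. Then (B.8) gives $e_{n_s}\le C(\tau_0+\varepsilon/\tau_0^2)$. Take $\tau_0\asymp\varepsilon^{1/3}$.

**Step 5: Treat Lipschitz heads.** For $0<r\le1$, define
$$\bar\sigma_r(u)=\frac1r\Big\{2\sqrt T\eta+\min_{v\in K,\ |v-u|\ge r}|\bar F(v)-\bar F(u)|\Big\},$$
with an empty minimum equal to infinity. By (A.1) and (2.2), Lemma B.1 applies to $\{\bar\sigma_r\le\tau\}$ with $w=r\tau$ and $\rho=C\tau^m$. When $\bar\sigma_r(U)>\tau/2$, (B.7) gives
$$r^2\mathbf 1\{|V_i-U|\ge r\}\le C\tau^{-2}\big[\min\{|G_i-G|^2,r^2\tau^2\}+\eta^2\big].$$
The argument of Step 2 thus bounds the average of $r^2\mathbb P(|V_i-U|\ge r)$ by the right side of (B.9), with $r^2\tau_0^m$ in place of $\tau_0^m$.

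Let $r$ range over the $\Lambda\le C\log(e/\varepsilon)$ dyadic values in $(\sqrt\varepsilon/2,1]$. Then
$$|V_i-U|^2\le\varepsilon+C\sum_rr^2\mathbf 1\{|V_i-U|\ge r\}.$$
Hence (B.9) holds with an additional $\varepsilon$ and with its sum multiplied by $\Lambda$. Step 3 now applies with $\Lambda\Sigma$ in place of $\Sigma$, at the cost of a factor $\Lambda^2$. For $m=1$, the same decomposition gives $e_{n_s}\le C(\tau_0+\Lambda\varepsilon/\tau_0^2)$. The cutoffs of Step 4 complete the proof. ∎

### B.4 Proof of Theorem 2

**Step 1: Remove the prior.** Let $V$ be the applicable bound in Lemma B.2. A continuous convex–concave function on a product of compact convex sets has equal minimax and maximin values (Sion, 1958). Apply this to the rules and the priors on any finite set of instances. It gives one rule with risk at most $V$ on all those instances.

The closed sets $\{\phi:r(\phi,\iota)\le V\}$ therefore have the finite intersection property. By compactness they have a common element, so $\sup_\iota r(\phi^*,\iota)\le V$.

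**Step 2: Fit the target.** Condition on the heads and the source sample. The candidates in Algorithm 2 then form a fixed class whose logarithmic size is at most $TH_{\mathcal F}(\eta)+H_{\mathcal G}(\eta)$. One candidate is $\bar f_0\circ\widehat h_{\bar F}$, where $\bar f_0\in\mathcal G_\eta$ is nearest to $f_0$. By Assumption 1 and (2.2),
$$\mathbb E\|\bar f_0\circ\widehat h_{\bar F}-f_0\circ h^*\|_P^2\le C(V+\eta^2).$$
Apply Lemma A.2 and average. Since $\eta^2\le\psi_m(\varepsilon)$, both assertions follow. ∎

## Appendix C. Lower bounds

### C.1 A stable crossing and proof of Theorem 1(c)

**Step 1: Construct the tasks.** First let $k\le T\le2k$. Write $z=(z',z'')\in\mathbb R^m\times\mathbb R^{k-m}$, and define linear maps into $\mathbb R^{k+m}$ by
$$R_-z=(z',z'',0),\qquad R_+z=(0,z'',z').$$
Let $\mathbf e$ be the first coordinate vector, and put $p_\pm=\pm\mathbf e/2$. Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1/4]$ and to $1$ on $[1/4,\infty)$. For a $T\times k$ matrix $A$, set
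$$F_A(u)=b\big[\{1-\chi(u_1)\}R_-(u-p_-)+\chi(u_1)R_+(u-p_+)+Au\big].$$

Let $\Pi^\circ$ be the law of $F_A$ when the entries of $A$ are independent and uniform on $[-c_0,c_0]$. Let $\mathcal F^\circ$ consist of all coordinates of these maps. Choose $b>0$ so small that the heads are bounded by $1/2$ and satisfy Assumptions 1 and 3 with $L=1$. Assumption 2 holds by the example in Section 3.1. For $T<k$, keep the first $T$ heads of the construction for $T=k$.

**Step 2: Locate the crossing.** For $z,y\in[-1/4,1/4]^k$, the equation $F_A(p_-+z)=F_A(p_++y)$ reads
$$(z',\ z''-y'',\ -y')+A(z-y-\mathbf e)=0 .$$
For fixed $z''$, this is a square linear system in $(z',y)$. Its matrix is within $Cc_0$ of a signed permutation matrix. For small $c_0$, it has affine solutions $z'=\alpha(z'')$ and $y=\omega(z'')$. Their coefficients are within $Cc_0$ of those of $0$ and $(0,z'')$, respectively.

For $0<\tau\le1/16$, define
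$$\Phi_A(z)=\omega(z'')+(z'-\alpha(z''),0),\qquad
E_{A,\tau}=\{z:|z'-\alpha(z'')|_\infty\le\tau,\ |z''|_\infty\le1/8\}.$$
The set $E_{A,\tau}$ has volume $(2\tau)^m4^{m-k}$, and the affine map $\Phi_A$ is close to the identity. Fix $c_0$ so small that $E_{A,\tau}$ and its image lie in $[-1/4,1/4]^k$, and that $\Phi_A$ is $2$-bi-Lipschitz with Jacobian at least $1/2$. The difference below is affine in $z$ and vanishes when $z'=\alpha(z'')$. Thus
$$|F_A(p_-+z)-F_A(p_++\Phi_A(z))|\le C\tau,\qquad z\in E_{A,\tau}. \tag{C.1}$$
When $m=0$, the left side is zero.

**Step 3: Merge the two sheets.** Define $h_{A,\tau}:K\to K$ by
$$h_{A,\tau}(p_-+z)=p_++\Phi_A(z)\qquad(z\in E_{A,\tau}),$$
and let it be the identity elsewhere. Under the uniform law on $K$, (C.1) gives $\mathcal E_s(h_{A,\tau})\le C\tau^{m+2}$. For $m=0$, this error is zero.

For any measurable $f$, the function $f\circ h_{A,\tau}$ takes the same value at $p_-+z$ and $p_++\Phi_A(z)$. The first coordinates of these points differ by at least $1/2$, so the two squared errors in predicting $u_1$ sum to at least $1/8$. Integrating over $E_{A,\tau}$ and using the Jacobian bound,
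$$\int_K\{f(h_{A,\tau}(u))-u_1\}^2\,du\ge c\tau^m. \tag{C.2}$$
For $m=0$, this gives $\mu_F(\nu)\ge c$. For $m\ge1$, it gives $\mu_F(\nu)\ge c\tau^m-C\nu\tau^{m+2}$. Taking $\tau$ to be a small multiple of $\nu^{-1/2}$ proves Theorem 1(c). ∎

### C.2 Proof of Theorem 3

**Step 1: Reduce to pairs of latent values.** Let $P$ be uniform on $\mathcal X=\{1,\dots,M\}$, and put $\delta=c_1\sqrt{M/n_s}$ with $c_1\le1/16$ small. For a finite set $\Gamma\subset K$, take $\mathcal H=\Gamma^{\mathcal X}$ with the uniform prior, independent of $F$.

Suppose that, for each $F$, a fraction at least $a$ of $\Gamma$ can be divided into disjoint pairs $(u,v)$ with
$$|F(u)-F(v)|\le C\delta,\qquad|u_1-v_1|\ge\Delta .$$
We claim that the Bayes risk is at least $ca\Delta^2$.

Fix $x$. With probability at least $a$, the value $h^*(x)$ belongs to a pair. Reveal that pair, $F$, and all other values of $h^*$. The two remaining possibilities are equally likely.

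The Kullback–Leibler divergence between sign variables with means $p,q\in[-1/2,1/2]$ is at most $\frac43(p-q)^2$. The divergence between the two source-sample laws is therefore at most $Cn_s\delta^2/M\le1/2$, and their total variation distance is at most $1/2$.

Independently, $x$ is absent from the target sample with probability $(1-1/M)^{n_t}\ge1/4$. On this event, every test between the two possibilities errs with probability at least $1/4$. The expected squared error at $x$ is then at least $\Delta^2/16$. Averaging over $x$ proves the claim.

**Step 2: Choose the latent values.** For part (a), take $\Gamma=\{0,\delta\mathbf e\}$. Then $a=1$ and $\Delta=\delta$.

For part (b), take $\Gamma=K\cap\delta\mathbb Z^k$, so that $|\Gamma|\le C\delta^{-k}$. The set $p_-+E_{A,\delta}$ contains at least $c\delta^{m-k}$ grid points. Associate each such point $p_-+z$ with a grid point nearest to $p_++\Phi_A(z)$. Since $\Phi_A$ is bi-Lipschitz, each partner is used at most $C$ times. We can therefore extract $c\delta^{m-k}$ disjoint pairs. By (C.1), Step 1 applies with $a=c\delta^m$ and $\Delta=1/4$. Finally, $\log|\mathcal H|=M\log|\Gamma|\le CM\log(en_s/M)$. ∎

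### C.3 Proof of Theorem 4

**Step 1: Construct the encoder class.** Let $\mathcal X$ be the disjoint union of $K$ and $\{1,\dots,M\}$. Give each part mass $1/2$, distributed uniformly. Let $h^*$ be the identity on $K$ and equal to $p_-$ on the finite part. For small constants $c_1,c_2\le1/16$, put
$$\delta=c_1(M/n_s)^{1/2},\qquad\tau=c_2(M/n_s)^{1/(m+2)} .$$
For $A'$ in a minimal $\tau$-net of $[-c_0,c_0]^{T\times k}$ and $\beta\in\{-1,1\}^M$, define
$$h^{A',\beta}=h_{A',\tau}\ \text{ on }K,\qquad h^{A',\beta}(x)=p_-+\delta\beta_x\mathbf e\ \text{ on }\{1,\dots,M\}.$$
Let $\mathcal H$ consist of these encoders and $h^*$. Since $M\ge\log n_s$, we have $\log|\mathcal H|\le CM$.

By (C.2), every predictor built on an encoder in $\mathcal H\setminus\{h^*\}$ has target error at least $c\tau^m$. It remains to show that least squares rejects $h^*$ with constant probability. Condition on $F=F_A$. Write $\mathrm{SS}$ for the total source squared error, and $\xi_{ji}$ for the centered labels. These are bounded and have conditional variances in $[3/4,1]$.

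**Step 2: Bound the gain from refitting the heads.** The class $\mathcal F^\circ$ lies in a linear space of dimension at most $T+k$. For each task, the gain from refitting is at most the squared norm of the projection of the noise onto the evaluations of that space. Hence
$$W_1:=\mathrm{SS}(F,h^*)-\min_{F'}\mathrm{SS}(F',h^*)\ge0,\qquad\mathbb EW_1\le T(T+k).$$

**Step 3: Exhibit a better fit.** Choose a net matrix $A'$ within $\tau$ of $A$. By (C.1), the function $F\circ h_{A',\tau}-F$ is bounded by $C\tau$ and is supported on a set of volume at most $C\tau^m$. Since $F$ is affine near $p_-$,
$$\mathrm{SS}(F,h^{A',\beta})-\mathrm{SS}(F,h^*)\le W_2+Cn_s\delta^2-2\delta\sum_{x=1}^M\beta_xS_x, \tag{C.3}$$
where
$$S_x=\sum_{j,i}\xi_{ji}\,\partial_1f_j(p_-)\,\mathbf 1\{X_{ji}=x\}$$
and $W_2$ is the contribution of the inputs in $K$. The quadratic part of $W_2$ has mean at most $Cn_s\tau^{m+2}$, and its centered linear part has variance at most $Cn_s\tau^{m+2}$. Therefore $\mathbb E|W_2|\le C(1+c_2^{m+2}M)$.

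Since $\partial_1f_1(p_-)\ge b/2$ and $n_s\ge M$, we have $\mathbb ES_x^2\asymp n_s/M$ and $\mathbb ES_x^4\le C(n_s/M)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge c\sqrt{n_s/M}$. Thus $W=\sum_x|S_x|$ satisfies
$$\mathbb EW\ge c\sqrt{n_sM},\qquad\mathbb EW^2\le Cn_sM .$$
By the Paley–Zygmund inequality, $W\ge c_3\sqrt{n_sM}$ with probability at least $c_4$, where $c_3,c_4>0$ do not depend on $c_1,c_2$. On this event, take $\beta_x$ to be the sign of $S_x$. For small $c_1$, the right side of (C.3) is then at most
$$W_2+Cc_1^2M-2c_1c_3M\le W_2-c_1c_3M .$$

**Step 4: Conclude.** With $c_1$ fixed, choose $c_2$ small and $M_0$ large. Markov's inequality gives
$$\mathbb P\{W_1+|W_2|\ge c_1c_3M\}\le c_4/2 .$$
With probability at least $c_4/2$, some $h^{A',\beta}$ therefore fits strictly better than $h^*$ does with any heads. Every least-squares encoder then differs from $h^*$. By Step 1, the risk is at least $c\tau^m\ge c(M/n_s)^{m/(m+2)}$. ∎
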